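# Nested clusters, convergent Kikuchi approximations, and generalized belief propagation up to the critical point

Claude

*Autonomous unpublished manuscript*

## Abstract

Kikuchi approximations and generalized belief propagation (GBP) rest on the expectation that larger clusters give better answers. But the Kikuchi free energy is not convex, it is minimized over beliefs that need not come from any distribution, and GBP need not converge.

We give a rule for choosing clusters under which this expectation becomes a theorem. It applies to inhomogeneous models on two- and three-dimensional lattices, and on all planar and minor-free graphs. With clusters of diameter $O(r)$, the *global* minimum of the Kikuchi free energy has error $O(1/r)$ per edge at every temperature. Under strong spatial mixing the error is exponentially small in $r$.

On lattices of any dimension, strong spatial mixing also makes undamped GBP converge geometrically to exponentially accurate beliefs, once $r$ exceeds a constant. In two dimensions its limit is the unique global minimum. For Ising ferromagnets in arbitrary fields these results cover the whole high-temperature phase, and at the two-dimensional critical point the free energy error is $O(1/r^2)$. In four or more dimensions, the global minimum for the same clusters is wrong even for independent variables.

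## 1 Introduction

Yedidia, Freeman and Weiss [23] identified belief propagation (BP) with the lowest level of Kikuchi's cluster variation method [13], and derived GBP algorithms for the higher levels. Their proposal was that accuracy, and sometimes convergence, can be bought by enlarging the clusters. They supported it with experiments on a spin glass.

The proposal has been hard to justify. Schlijper [18, 19] proved that particular hierarchies converge for translation-invariant models in two dimensions (see also [16]). Recent computations find exponential convergence for some sequences of clusters, while other choices fail in both two and three dimensions [21]. Exponential accuracy has been proved for corrections around a BP fixed point [15], but these require small loop terms and inherit the failures of BP [20].

We address three questions: how to choose the clusters, whether the resulting minimum is accurate, and whether GBP finds it. Our rule is that, of any two nearby nodes, one should belong to every cluster that contains the other. For suitable clusters of this kind, an entropy inequality controls all locally consistent beliefs, however far from the truth they are. No weak-coupling assumption is needed.

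## 2 The global minimum of the Kikuchi free energy is accurate for nested clusters

Consider a graph on a set $V$ of $N$ nodes, with finite state spaces and strictly positive potentials:

$$P(x)=\frac1Z\prod_{ij}\psi_{ij}(x_i,x_j)\prod_i\psi_i(x_i).$$

Let $\psi_A$ be the product of the potentials inside $A$, and let $J_{ij}=\ln(\max\psi_{ij}/\min\psi_{ij})$. Distance means graph distance, except on lattices, where it means $\ell_\infty$ distance.

The *regions* are the basic clusters and their nonempty intersections. Their counting numbers are $c_R=1-\sum_{R'\supsetneq R}c_{R'}$, so

$$\sum_{R\supseteq S}c_R=1\quad\text{for every nonempty }S\text{ inside a cluster.}\tag{1}$$

Beliefs $b=\{b_R\}$ are *consistent* if they agree on intersections. They then define an entropy $H(S)$ for every $S$ inside a cluster. They also define an average $\langle f\rangle_b$, taken term by term, for every sum $f$ of functions of single clusters. The Kikuchi free energy and its estimate of $Z$ are

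$$F_K(b)=-\langle\ln\psi_V\rangle_b-H_K(b),\qquad H_K(b)=\sum_Rc_RH(R),\qquad \ln Z_K=-\min_bF_K(b),$$

where the minimum is over all consistent beliefs.

We measure correlations as follows. A *setting* declares each node to be clamped to a value, summed over, or deleted, and so determines a partition function. Take two settings $\alpha,\alpha'$ of a set $A$, and two settings $\zeta,\zeta'$ of the nodes at distance more than $r$ from $A$. Fix a setting of the nodes in between. Maximizing over all these choices, put

$$\varepsilon_r(A)=\max\ \ln\frac{Z(\alpha,\zeta)\,Z(\alpha',\zeta')}{Z(\alpha,\zeta')\,Z(\alpha',\zeta)}.\tag{2}$$

Changing one node at a time shows that $\varepsilon_r(A)\le\sum_{i\in A}\varepsilon_r(i)$. By *strong spatial mixing* we mean that $\varepsilon_r(i)\le Ke^{-\gamma r}$ for all $i$ and $r$. This is the usual condition [7], written for logarithms and required also of induced subgraphs.

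If $S\subseteq S'$ are disjoint from $A$, and $S'\setminus S$ is at distance more than $r$ from $A$, then (2) gives

$$|\ln P(x_A|x_{S'})-\ln P(x_A|x_S)|\le\varepsilon_r(A).\tag{3}$$

Let $R(i)$ be the smallest region containing $i$. For an integer $r\ge1$, call the clusters **$r$-nested** if

$$\operatorname{dist}(i,j)\le r\quad\Longrightarrow\quad j\in R(i)\ \text{ or }\ i\in R(j).$$

A *block* $B$ is a class of nodes with the same smallest region $R(B)$. Every region is a union of blocks. Put $\partial B=R(B)\setminus B$. The inequality we need is

$$H_K(b)\le\sum_BH(B\,|\,\partial B)\quad\text{for all consistent }b.\tag{4}$$

We first derive its consequences, and then construct clusters that satisfy it.

Split the blocks into *pieces* in any way; we will use either whole blocks or single nodes. Call two pieces adjacent if they are within distance $r$. Let $M$ bound $\sum|c_R|$, taken over the regions that contain a piece at most two adjacency steps from any given piece. Call an edge *cut* if it joins different blocks.

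**Claim 1:** If the clusters are $r$-nested and satisfy (4), then

$$|\ln Z_K-\ln Z|\le\min\Big\{\sum_{ij\ \mathrm{cut}}J_{ij},\ \ (2M+1)\sum_{\text{pieces }A}\varepsilon_r(A)\Big\}.$$

*Proof:* For the first bound, scale each cut potential to have minimum 1. Let $Z_0$ be the partition function without the cut edges. Then $\ln Z$ lies between $\ln Z_0$ and $\ln Z_0+\sum_{\rm cut}J_{ij}$, and the same holds for $\ln Z_K$. Indeed, (4) gives $H_K\le\sum_BH(B)$, so the upper bound follows from the variational principle in each block. For the lower bound use the product of the Gibbs distributions of the blocks, for which $H_K=\sum_BH(B)$ by (1).

For the second bound, write $\mathcal E=\sum_A\varepsilon_r(A)$. Order the blocks by increasing $|R(B)|$, and list the pieces block by block. Then $\partial B$ precedes $B$. Let $S_A$ be the set of nodes that precede a piece $A\subseteq B$ and lie within distance $r$ of it. Nesting gives $S_A\subseteq R(B)$: if $i\in R(j)$ for an earlier node $j$, then $R(i)\subseteq R(j)$, and the ordering forces equality.

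Evaluate $F_K$ at the true marginals. This gives $-F_K=\ln Z+H_K-H(V)$. Expand $H(V)$ and each $H(R)$ by the chain rule over pieces. Every region containing $A$ contains $S_A$, so by (3) the term of $A$ in $H(R)$ is within $\varepsilon_r(A)$ of its term in $H(V)$. By (1), $\ln Z_K\ge\ln Z-M\mathcal E$.

For the opposite inequality put

$$q_A=\ln P(x_A|x_{S_A}),\qquad\Phi=\ln P-\sum_Aq_A.$$

The chain rule and (3) give $|\Phi(x)|\le\mathcal E$. This does not yet bound $\langle\Phi\rangle_b$, because $b$ need not come from a distribution.

Fix a configuration $x^0$. For $S$ inside a cluster and nonempty $S'\subseteq S$, downward induction in (1) shows that $\sum_{R:R\cap S=S'}c_R$ is 1 if $S'=S$ and 0 otherwise. Applying this to each term of $\Phi$ gives

$$\langle\Phi\rangle_b=\Phi(x^0)+\sum_Rc_R\,\mathbb E_{b_R}\big[\Phi(x_R,x^0_{V\setminus R})-\Phi(x^0)\big].\tag{5}$$

To bound the bracket, let $\Lambda_1$ and $\Lambda_2$ be the unions of the pieces at most one and two steps from $R$. Expand $\ln P$ by the chain rule, taking $V\setminus\Lambda_2$ first and then the pieces of $\Lambda_2$ in order.

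- The first term does not depend on $x_R$.
- For $A\subseteq\Lambda_1$, the term of $A$ is within $\varepsilon_r(A)$ of $q_A$, by (3).
- For $A\subseteq\Lambda_2\setminus\Lambda_1$, the term of $A$ varies by at most $\varepsilon_r(A)$ with $x_R$, by (2).

Also, $q_A$ does not depend on $x_R$ unless $A\subseteq\Lambda_1$. The bracket in (5) is therefore at most $2\sum_{A\subseteq\Lambda_2}\varepsilon_r(A)$ in absolute value, and

$$|\langle\Phi\rangle_b|\le(2M+1)\mathcal E.\tag{6}$$

Finally, (4) implies $H_K\le\sum_AH(A|S_A)$. Hence

$$-F_K(b)\le\ln Z+\langle\Phi\rangle_b+\sum_A\big[\langle q_A\rangle_b+H(A|S_A)\big].$$

Each bracket is minus a conditional KL divergence, so (6) completes the proof. □

### 2.1 Special case: lattices in two and three dimensions

Let $\ell=(2d+2)r$ and $V=\{1,\dots,m\ell\}^d$ with $m\ge2$. Edges may join any nodes at distance 1. Other finite subsets of $\mathbb Z^d$ are covered by adding isolated nodes. From now on, $C$ and the constants in $O(\cdot)$ depend only on $d$, unless stated otherwise.

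Along each axis place walls at $\ell,2\ell,\dots,(m-1)\ell$. Our clusters are the cubes between the walls, enlarged so that their overlaps thicken where more walls meet.

Let $\tau_k(i)$ be the distance from the $k$th coordinate $i_k$ to the nearest wall. Let $W(i)$ be the largest set $W$ of axes such that

$$\tau_k(i)\le|W|\,r\quad\text{for all }k\in W.\tag{7}$$

It exists because unions preserve (7). By maximality, $\tau_k(i)>(|W(i)|+1)r$ for $k\notin W(i)$. Each $\tau_k$ is 1-Lipschitz, so

$$\operatorname{dist}(i,j)\le r\ \text{ and }\ |W(i)|\le|W(j)|\quad\Longrightarrow\quad W(i)\subseteq W(j).\tag{8}$$

Give $i$ a label $a(i)\in\{1,\dots,2m-1\}^d$. If $k\in W(i)$ and the nearest wall is $n\ell$, put $a_k=2n$. Otherwise put $a_k=2n-1$, where $(n-1)\ell<i_k\le n\ell$. Every label occurs, as one sees by choosing each coordinate on a wall or at the midpoint of an interval.

Let $I(s)=\{s\}$ for even $s$, and $I(t)=\{t-1,t,t+1\}$ for odd $t$. Write $a'\preceq a$ if $a'_k\in I(a_k)$ for all $k$, and define

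$$R_a=\{i:a(i)\preceq a\}.$$

The basic clusters are the $R_a$ with all coordinates odd. They have diameter less than $2\ell$. The regions are all the $R_a$, and the blocks are the label classes. The counting number $c_a$ is $-1$ raised to the number of even coordinates. We call $R_a$ a vertex, side, square or cube when it has 0, 1, 2 or 3 odd coordinates.

In the situation of (8) we have $a(j)\preceq a(i)$. For $k\notin W(j)$, no wall separates the two nodes. For $k\in W(j)$, node $i$ is assigned to the same wall as $j$ or to an interval next to it, since $\ell>(2d+1)r$. Thus the clusters are $r$-nested. In particular,

$$\operatorname{dist}(U\setminus U',\,U'\setminus U)>r\quad\text{whenever }U,U'\text{ are unions of regions.}\tag{9}$$

Let $\varepsilon$ be the maximum of $\varepsilon_r(A)$ over all sets $A$ that fit in a box of side $4\ell$. Strong spatial mixing gives $\varepsilon\le Cr^dKe^{-\gamma r}$.

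**Corollary 1:** For $d=2$ or $3$, every model satisfies

$$\frac{|\ln Z_K-\ln Z|}{N}\le C\min\Big\{\frac{\max J_{ij}}r,\ \frac{\varepsilon}{r^d}\Big\}.$$

*Proof:* Use the blocks as pieces. There are at most $N/r^d$ of them, and $M\le7^d$. A cut edge has an endpoint with a coordinate divisible by $r$, so there are $O(N/r)$ cut edges. It remains to prove (4).

For a union $U$ of regions inside one basic cluster, put

$$T(U)=\sum_{B\subseteq U}H(B|\partial B)-H(U).$$

By (1), inequality (4) says that $\sum_ac_aT(R_a)\ge0$.

The function $T$ vanishes on the empty set and on vertices. It is increasing, because adding the blocks in order raises the entropy by at most $H(B|\partial B)$ each time. Submodularity of entropy gives

$$T(U\cup U')\ge T(U)+T(U')-T(U\cap U').$$

At the boundary of $V$, regard the missing subregions of a cluster as empty sets.

For $d=2$, opposite sides of a square are disjoint. Averaging over the two opposite pairs shows that $T$ of a square is at least half the sum of $T$ over its sides. Every nonempty side lies in two squares, so (4) follows.

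For $d=3$, choose opposite squares $f,f'$ of a cube and a third square $g$. Then

$$T(\text{cube})\ge T(f)+T(g)+T(f')-T(f\cap g)-T(g\cap f').$$

Averaging over the twelve choices gives

$$T(\text{cube})\ge\tfrac12\sum_{\text{its squares}}T-\tfrac16\sum_{\text{its sides}}T.$$

Every nonempty square lies in two cubes, and every nonempty side in four. Therefore

$$\sum_{\rm cubes}T-\sum_{\rm squares}T+\sum_{\rm sides}T\ \ge\ \tfrac13\sum_{\rm sides}T\ \ge\ 0.\qquad\square$$

### 2.2 Special case: planar and minor-free graphs

We use the following theorem of Liu [14] and Distel [6]. For every graph $X$ there is a constant $K_X$ with this property. For every $s\ge1$, any graph without an $X$ minor can be partitioned into parts of diameter at most $K_Xs$, colored with three colors, so that distinct parts of the same color are more than $s$ apart. Distances are measured in the whole graph.

**Corollary 2:** For every model on a graph without an $X$ minor, and every $r$, there are basic clusters of diameter at most $(12K_X+8)r$ for which

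$$|\ln Z_K-\ln Z|\le\min\Big\{\frac3r\sum_{ij}J_{ij},\ \ 15\sum_i\varepsilon_r(i)\Big\}.$$

*Proof:* Take $s=12r$, and let $\tau_k(i)$ be the distance from $i$ to color $k$. Fix $\theta\in\{0,\dots,r-1\}$, and define $W(i)\subseteq\{1,2,3\}$ by (7) with threshold $|W|r+\theta$. This set is nonempty, and (8) still holds.

To a part $Q$ of color $k$ assign the cluster

$$\{i:\ k\in W(i),\ \operatorname{dist}(i,Q)\le4r\}.$$

Node $i$ lies in exactly one cluster of each color in $W(i)$. Clusters of the same color are more than $4r$ apart, so (8) shows that the clusters are $r$-nested. By (1), the counting numbers are those of inclusion–exclusion. With single nodes as pieces, this gives $M\le7$.

An edge $ij$ is cut only if $\min(\tau_k(i),\tau_k(j))\equiv\theta\pmod r$ for some $k$. Hence some $\theta$ gives $\sum_{\rm cut}J_{ij}\le\frac3r\sum J_{ij}$.

To prove (4), expand each entropy in $H_K$ by the chain rule over blocks. For a block $B$, let $h(U)$ be its entropy given the earlier blocks in $U$. This decreases as $U$ grows. If $B$ lies in three clusters $U_1,U_2,U_3$, its contribution is, with indices modulo 3,

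$$\sum_{k=1}^3\big[h(U_k)-h(U_k\cap U_{k+1})\big]+h(U_1\cap U_2\cap U_3)\le H(B|\partial B).$$

If it lies in two, its contribution is $h(U_1)+h(U_2)-h(U_1\cap U_2)\le h(U_1\cap U_2)=H(B|\partial B)$. If it lies in one, there is equality. □

### 2.3 Implications

An error of order $1/r$ can already be obtained by cutting the graph into independent parts [12]. Exponential accuracy can be obtained from local conditional probabilities when correlations decay [10]. The corollaries show that Kikuchi's unmodified variational principle achieves both, with the same clusters. To our knowledge, exponential accuracy of its global minimum had not been proved in these settings.

Sums of conditional entropies were used as convex relaxations in [11, 17]. Inequality (4) shows that one of them dominates the non-concave Kikuchi entropy. It strengthens the "maxent-normal" property of [24], which asks only that uniform beliefs maximize $H_K$. Thickening a cell decomposition by different amounts in different dimensions is standard in topology, and a similar device was used for Gibbs states in [2].

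## 3 GBP converges when correlations decay

We use the clusters of section 2.1, now in any dimension, and the canonical algorithm of [23]. For each odd coordinate $a_k$, there are messages from $R_a$ to $R_{a\pm e_k}$. We say that these run along axis $k$. The belief $b_a$ is proportional to $\psi_{R_a}$ times all messages $m_{u\to v}$ with $v\preceq a$ and $u\not\preceq a$.

A *sweep* updates all messages along one axis by equation 46 of [23]. The numerators use the old messages. As recommended there, messages into smaller regions are computed first, and their new values are used in the denominators. A *round* consists of sweeps along axes $1,\dots,d$. There is no damping.

**Claim 2:** There is $\varepsilon_0>0$, depending only on $d$, such that for $\varepsilon\le\varepsilon_0$, GBP started from uniform messages converges to a fixed point $b^*$. In every region and at every configuration,

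$$|\ln b^*_a-\ln P(x_{R_a})|\le C\varepsilon,\qquad|\ln b_a^{(n)}-\ln b_a^*|\le(C\varepsilon)^n,$$

where $b^{(n)}$ denotes the beliefs after $n\ge1$ rounds. Moreover, $|F_K(b^*)+\ln Z|\le C\varepsilon N/r^d$.

*Proof:* Consider a sweep along axis $k$. Fix the other coordinates of the label, and index regions by the $k$th one. For odd $t$ and $s=t\pm1$, put

$$1+h_{ts}=b_t(x_{R_s})/b_s(x_{R_s}).$$

Up to normalization, the update multiplies the product of all messages entering $R_s$ from within $R_t$ by $1+h_{ts}$. The axis-$k$ messages in $b_s$ form the two such products from $s\pm1$. Those in $b_t$ form the products from $t\pm2$ into $t\pm1$. The new beliefs are therefore

$$b_s'\propto b_s(1+h_{s-1,s})(1+h_{s+1,s}),\qquad b_t'\propto b_t(1+h_{t-2,t-1})(1+h_{t+2,t+1}),\tag{10}$$

where factors with labels out of range are omitted.

*The first round.* Let $\Lambda_a^k$ be defined like $R_a$, but with the intervals $I(a_1),\dots,I(a_k)$ each widened by two at both ends. It is a union of regions and fits in a box of side $4\ell$. Put

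$$G(R,\Lambda)=\ln\sum_{x_{\Lambda\setminus R}}\psi_\Lambda,$$

and let $\approx$ mean equality up to an additive constant and a uniform error $O(\varepsilon)$. We show that after sweep $k$,

$$\ln b_a\approx G(R_a,\Lambda_a^k).\tag{11}$$

This holds for $k=0$. Assume it for $k-1$, and write $\Lambda_u$ for the sets $\Lambda^{k-1}$ along our line of labels. For even $s$, (10) gives

$$\ln b'_s\approx G(R_s,\Lambda_{s-1})+G(R_s,\Lambda_{s+1})-G(R_s,\Lambda_s)\approx G(R_s,\Lambda_{s-1}\cup\Lambda_{s+1}).$$

The last step uses (2), (9) and $\Lambda_{s-1}\cap\Lambda_{s+1}=\Lambda_s$. For odd $t$,

$$\ln b'_t\approx G(R_t,\Lambda_t)+\sum_\pm\big[G(R_{t\pm1},\Lambda_{t\pm2})-G(R_{t\pm1},\Lambda_{t\pm1})\big].$$

Each bracket is the effect of restoring the deleted nodes $\Lambda_{t\pm2}\setminus\Lambda_t$. By (2) and (9), changing the setting on $\Lambda_t\setminus\Lambda_{t\pm2}$ alters this effect by at most $\varepsilon$. So we may replace the bracket by $G(R_t,\Lambda_t\cup\Lambda_{t\pm2})-G(R_t,\Lambda_t)$. The two restored sets are also more than $r$ apart, so their effects add up to an error $\varepsilon$. Thus $\ln b_t'\approx G(R_t,\Lambda_{t-2}\cup\Lambda_t\cup\Lambda_{t+2})$, which proves (11).

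The set $\Lambda_a^d$ contains every node within distance $r$ of $R_a$. By (2), $G(R_a,\Lambda_a^d)\approx G(R_a,V)$. After one round, every normalized log-belief is therefore within $O(\varepsilon)$ of the truth.

*Later rounds.* Suppose that every log-belief is within $\eta$ of the truth, where $\eta\ge\varepsilon$ is small. Let $\Delta_k$ be the maximum of $|\ln(1+h_{ts})|$ over all messages along axis $k$ and all configurations. Then $\Delta_k\le2\eta$.

For regions $U,U'\subseteq R_a$ and a function $h$ of $x_U$, (3) and (9) give

$$\mathbb E_{b_a}[h\,|\,x_{U'}]=\mathbb E_P[h\,|\,x_{U\cap U'}]+O(\eta\|h\|_\infty).\tag{12}$$

Each $h_{ts}$ has size $O(\Delta_k)$ and mean zero under $b_s$. Its mean under $P$, or under any belief on a region containing $R_s$, is thus $O(\eta\Delta_k)$. Expanding (10) and using (12), we obtain for every subregion $U$ of $R_u$

$$\ln b_u'(x_U)=\ln b_u(x_U)+\sum\mathbb E_P[h_{ts}\,|\,x_{R_s\cap U}]+O(\eta\Delta_k).\tag{13}$$

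The sum is over the factors in (10) for $b_u'$.

First take $u=t$ and $U=R_{t+1}$. Since $R_{t-1}\cap U$ is empty, the right side of (13) is

$$\ln b_{t+1}+h_{t,t+1}+h_{t+2,t+1}+O(\eta\Delta_k)=\ln b'_{t+1}+O(\eta\Delta_k).$$

The case $U=R_{t-1}$ is symmetric.

Next let $j\ne k$. Use bars for the parallel line of regions obtained by changing an odd $j$th coordinate to an adjacent even one, and take $U=\bar R_u$. Then $R_s\cap U=\bar R_s$, and

$$\mathbb E_{b_s}[h_{ts}\,|\,x_{\bar R_s}]=\frac{b_t(x_{\bar R_s})}{b_s(x_{\bar R_s})}-1=\bar h_{ts}+O(\Delta_j).$$

By (12), the right side of (13) is $\ln\bar b_u'+O(\Delta_j+\eta\Delta_k)$. We have shown that sweep $k$ gives

$$\Delta_k'\le C\eta\Delta_k,\qquad\Delta_j'\le C(\Delta_j+\eta\Delta_k)\quad(j\ne k).$$

Apply this for $k=1,\dots,d$. A round multiplies $\Delta=\max_k\Delta_k$ by at most $C\eta$, and its sweeps move the log-beliefs by at most $C\Delta$ in total.

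After the first round, $\Delta=O(\varepsilon)$. Take $\eta$ to be a large multiple of $\varepsilon$, and take $\varepsilon_0$ small enough that $C\eta\le1/2$. All later movements then sum to $O(\varepsilon)$, with a constant independent of $\eta$. By induction over the sweeps, the hypothesis on $\eta$ is never violated.

The beliefs therefore converge at the stated rate to a consistent limit. Each log-message is a fixed linear combination of the logarithms of the updated products, so the normalized messages converge too, and their limit is a fixed point.

Finally, with blocks as pieces, (3) gives $\ln b_a^*=\sum_{B\subseteq R_a}q_B+O(\varepsilon)$. By (1),

$$-F_K(b^*)=\ln Z+\langle\Phi\rangle_{b^*}+O(\varepsilon N/r^d).$$

The bound (6), whose proof did not use (4), gives the last assertion. □

## 4 In two dimensions GBP finds the unique global minimum

Corollary 1 and Claim 2 show that in two and three dimensions GBP attains the minimum value up to $C\varepsilon/r^d$ per node. In two dimensions it attains it exactly.

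**Claim 3:** Let $d=2$. If $\varepsilon$ is below an absolute constant, then all consistent beliefs $b$ satisfy

$$F_K(b)-F_K(b^*)\ge\frac1{10}\sum_{\text{basic clusters }R}\mathrm{KL}(b_R\,\|\,b_R^*).$$

*Proof:* By (1), each potential occurs in $\sum_ac_a\ln b_a^*$ with total coefficient 1, and each message with total coefficient $1-1=0$. Writing $D(U)=\mathrm{KL}(b_U\|b_U^*)$, we get

$$F_K(b)-F_K(b^*)=D_2-D_1+D_0,$$

where $D_2,D_1,D_0$ are the sums of $D$ over squares, sides and vertices.

For unions of regions $U,U'$ inside a square $R$, we claim that

$$D(U)+D(U')\le D(U\cup U')+D(U\cap U')+C\varepsilon D(R).\tag{14}$$

We use the quasi-factorization argument of [3, 4]. Condition on $x_{U\cap U'}$. Let $p$ and $q$ be the conditional laws of $(y,z)=(x_{U\setminus U'},x_{U'\setminus U})$ under $b$ and $b^*$. By (3), (9) and Claim 2,

$$|q(y,z)-q(y)q(z)|\le C\varepsilon\,q(y)q(z).$$

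Put $f=p(y)/q(y)$ and $g=p(z)/q(z)$. Jensen's inequality gives

$$\begin{aligned}\mathrm{KL}(p_y\|q_y)+\mathrm{KL}(p_z\|q_z)-\mathrm{KL}(p\|q)&\le\ln\mathbb E_q[fg]\le\mathbb E_q[fg]-1\\&=\sum_{y,z}\big[q(y,z)-q(y)q(z)\big](f-1)(g-1)\\&\le C\varepsilon\|p-q\|_1^2.\end{aligned}$$

Pinsker's inequality, followed by averaging over the conditioning under $b$, proves (14).

Apply (14) to the two pairs of opposite sides of a square, average, and sum over squares. This gives

$$(1+C\varepsilon)D_2\ge D_1.$$

Next apply it twice to each of the four paths formed by three sides of a square. Each side lies in three of these paths, and each vertex is an inner vertex of two. Averaging and summing gives

$$(1+C\varepsilon)D_2\ge\tfrac32D_1-2D_0.$$

The mean of the two inequalities yields $D_1\le\frac45(1+C\varepsilon)D_2+\frac45D_0$. Hence $D_2-D_1+D_0\ge D_2/10$ for small $\varepsilon$. □

## 5 Two limitations

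### 5.1 Four or more dimensions

Claim 2 holds in every dimension, but Corollary 1 does not.

**Claim 4:** Let $d\ge4$, and use the clusters of section 2.1 with any $r$. For binary nodes with all potentials equal to 1,

$$\liminf_{m\to\infty}\frac{\ln Z_K-\ln Z}N>\frac14.$$

*Proof:* Choose $\alpha_1,\dots,\alpha_4\in\mathbb F_{32}$ so that $1,\alpha_j,\alpha_k,\alpha_j\alpha_k$ are linearly independent over $\mathbb F_2$ whenever $j\ne k$. This is possible greedily. Besides 0 and 1, each earlier choice excludes only its six fractional linear images, and $2+18<32$.

The vertex regions are boxes with $2dr+1$ nodes along each axis. Divide their nodes into four-dimensional grids, grouping nodes that differ by multiples of $\ell$ in the first four coordinates and agree in the others. Index each grid by $v\in\{1,\dots,m-1\}^4$, and put

$$x_v=\varphi(\alpha_1^{v_1}\cdots\alpha_4^{v_4}),$$

where $\varphi:\mathbb F_{32}\to\mathbb F_2$ is a uniformly random linear map. Use independent maps for different grids, and independent fair bits for all other nodes. The Kikuchi entropy is additive over these independent groups.

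A region that meets a grid meets it in a unit cell. Away from the boundary, a cell of dimension $j$ has total counting number $(-1)^j$. Its entropy in bits is the rank of the corresponding field elements.

For $j=0,1,2$ these ranks are $1,2,4$. The rank $\rho$ of a four-dimensional cell is at most 5, and each three-dimensional cell has rank at most $\rho$. Up to $O(1/m)$, the Kikuchi entropy per grid node is therefore at least

$$1-4\cdot2+6\cdot4-4\rho+\rho\ge2\text{ bits}.$$

Every other node contributes one bit. The limiting fraction of grid nodes exceeds $(d/(d+1))^d>1/e$, and $(\ln2)/e>1/4$. □

Here GBP is exact, so in high dimensions its fixed point can be better than the global minimum. We do not know whether some other choice of clusters extends Corollary 1 to $d\ge4$.

### 5.2 Clustered belief propagation

Section 5 of [23] compares GBP with ordinary BP on a graph $\Gamma$ of clusters. Each potential is assigned to one cluster, and each edge of $\Gamma$ carries some nodes shared by its ends. To avoid double counting, the clusters and edges carrying node $i$ must form a tree $\Gamma_i$, as in a junction graph [1]. No such algorithm satisfies Claim 2.

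**Claim 5:** Fix such a graph for the $n\times n$ nearest-neighbor grid, with clusters of diameter $L<n-3$. There is a plaquette with the following property. In the zero-field Ising model with coupling $\beta$ on its four edges and zero elsewhere, clustered BP from uniform messages reports edge correlation $t=\tanh\beta$ at every iteration. The true value is $(t+t^3)/(1+t^4)$.

*Proof:* Map node $i$ to a point of $\Gamma_i$. Map edge $ij$ to a path that runs in $\Gamma_i$ to the cluster holding $\psi_{ij}$, and then runs in $\Gamma_j$.

Suppose that every plaquette boundary has contractible image. In a graph, such a loop contracts within its own image, so the map extends over the whole square. Two points with the same image are within distance 1 of nodes that share a cluster. All fibers thus have diameter at most $L+2<n-1$. But by Lebesgue's covering theorem, a continuous map from a square to a graph has a fiber that meets two opposite sides.

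Hence some plaquette maps to a loop of infinite order in $\pi_1(\Gamma)$. BP computes exact marginals on finite subtrees of the universal cover [22], where each lift of $\Gamma_i$ is one copy of $x_i$. There the plaquette unwraps into paths, on which the edge correlation is $t$. □

This model has $\varepsilon=0$, so GBP on nested clusters is exact after one round.

## 6 Application to Ising lattices

Let $x_i=\pm1$ and $\psi_{ij}=\exp(\beta_{ij}x_ix_j)$ on nearest-neighbor edges, with $0\le\beta_{ij}\le\beta$. The local fields are arbitrary. Let $\beta_c$ be the critical coupling of the homogeneous zero-field model on $\mathbb Z^d$. In this section $K$ and $\gamma$ are positive constants depending only on $\beta$ and $d$.

**Corollary 3:** The following hold for all $r$ above a constant depending only on $\beta$ and $d$.

1. If $\beta<\beta_c$, then GBP converges geometrically, and its log-beliefs have error at most $Ke^{-\gamma r}$.
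2. If $\beta<\beta_c$ and $d=2$ or $3$, then $|\ln Z_K-\ln Z|\le NKe^{-\gamma r}$. For $d=2$, the GBP limit is the unique global minimizer. For $d=3$, every global minimizer has mean absolute magnetization error at most $Ke^{-\gamma r}$.
3. If $d=2$ and $\beta=\beta_c$, then $|\ln Z_K-\ln Z|\le NK/r^2$.

*Proof:* We bound $\varepsilon$. Fix the settings in (2). Let $Y$ and $Y'$ be the summed nodes at distance exactly 1 and exactly $r$ from $A$. If either set is empty, the logarithm in (2) is zero.

Otherwise, let $Q(y,z)$ be the partition function of the nodes at distances $1,\dots,r$ from $A$, with $Y,Y'$ clamped to $y,z$. Then

$$Z(\alpha,\zeta)=\sum_{y,z}f_\alpha(y)\,Q(y,z)\,g_\zeta(z)$$

with positive $f_\alpha,g_\zeta$. The cross ratio in (2) is therefore at most the largest cross ratio of $Q$. By the FKG inequality,

$$u(y,z)=\ln\frac{Q(y,z)\,Q(-,-)}{Q(y,-)\,Q(-,z)}$$

is increasing in both arguments. It lies in $[0,u(+,+)]$, so the logarithm in (2) is at most $2u(+,+)$.

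Merge $Y$ into one spin and $Y'$ into another. Their effective coupling is $\lambda=u(+,+)/4$. Add a field at the first spin to cancel its effective field. Flipping the second spin then changes the mean of the first by $2\tanh\lambda$.

Ding, Song and Sun [5, Theorem 1.1] proved that, in any ferromagnet, the influence of a clamped spin on the mean of another is largest when all fields vanish. Hence $\tanh\lambda\le p$, where $p$ is the zero-field correlation of the two merged spins. Equivalently, $p$ is the probability that they are connected in the random-cluster representation. The logarithm in (2) is thus at most $8\operatorname{artanh}p$.

A connecting path visits a node at distance $\lfloor r/2\rfloor$ from $A$. The box of radius $\lfloor r/4\rfloor$ about that node avoids $Y$ and $Y'$. Inside this box, the random-cluster measure is dominated by the homogeneous wired measure at $\beta$.

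For $\beta<\beta_c$, the wired probability of joining the center of a box to its boundary is exponentially small in the radius [9]. A union bound gives $\varepsilon\le Ke^{-\gamma r}$.

For $d=2$ and $\beta=\beta_c$, an annulus with radii $n$ and $2n$ is crossed with probability at most $1-c$, uniformly in $n$ and in the boundary conditions [8]. Take $n=\lfloor r/8\rfloor$. The nodes at distance $\lfloor r/2\rfloor$ from $A$ are covered by $O(1)$ boxes of radius $n$ centered at such nodes. If none of the surrounding annuli is crossed, there is no connection. FKG gives $p\le1-c^{O(1)}$, so $\varepsilon\le K$.

Corollary 1 and Claims 2 and 3 now give everything except the statement about minimizers for $d=3$. Let $b$ be a minimizer, with mean absolute magnetization error $\delta$. At each node add a field of size $t>0$, with the sign of $\langle x_i\rangle_b-\mathbb E_Px_i$.

This raises $\ln Z_K$ by at least the linear term evaluated at $b$. It raises $\ln Z$ by at most the linear term evaluated at $P$, plus $NKt^2$. The reason is that covariances in any field lie between zero and the summable zero-field correlations [5, Corollary 1.3]. Our free energy bound holds for both fields, so

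$$t\delta\le2Ke^{-\gamma r}+Kt^2.$$

Take $t=e^{-\gamma r/2}$ and adjust the constants. □

For the Gaussian spin glass of [23], taken with free boundaries, Claim 1 gives an expected error of order $1/r$ per node at every temperature, in both two and three dimensions. Exponential accuracy at the couplings used in their experiment would require a correlation-decay estimate that we have not proved.
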